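# Fitting Low-Rank Tensors with Missing Entries: Constant Time Ends at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi and Yoshida proposed estimating the residual error of a Tucker decomposition from a random subtensor of constant size. We determine for which orders this is possible when entries may be missing.

For matrices it is always possible. For every rank and accuracy, a random submatrix of constant size gives the residual error, with no assumption on the missing entries or on the size of the factors. However, already at rank 16, accuracy $\epsilon$ requires a number of queries that is a tower of height $\Omega(1/\epsilon)$.

For tensors it is impossible. At a fixed Tucker rank and a fixed accuracy, every algorithm must read $\Omega(N^3)$ entries of an $N\times N\times N$ tensor, even when 99% of the entries are observed. The same estimation problem is NP-hard.

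## 1 Introduction

Tucker decomposition approximates an array by a small core and one factor matrix per mode. Its rank must be chosen in advance, and a natural guide is the residual error that each candidate rank leaves. Hayashi and Yoshida [15] estimate this error by sampling a constant number of indices in each mode and fitting the resulting small tensor. Their guarantee concerns fully observed tensors, and its error term involves the magnitude of the optimal core.

Data arrays are often incomplete, and the standard practice is then to fit the observed entries by least squares [1]. An *instance* $A=(X,W)$ consists of data $X\in[-1,1]^{N_1\times\cdots\times N_K}$ and weights $W\in[0,1]^{N_1\times\cdots\times N_K}$, where weight zero marks a missing entry. Define

$$
\mathrm{err}_A(Y)=\frac{1}{N_1\cdots N_K}\sum_{i}W_i(X_i-Y_i)^2,\qquad
\ell_{R_1,\ldots,R_K}(A)=\inf_Y \mathrm{err}_A(Y),
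$$

where $Y$ ranges over real tensors of Tucker rank at most $(R_1,\ldots,R_K)$. The sampling algorithm makes sense without change.

---

**Algorithm 1** (the algorithm of [15], with weights)

**Input:** query access to $A$, a rank $(R_1,\ldots,R_K)$, and a sample size $s$.

1. For each mode $k$, draw a sequence $S_k$ of $s$ independent uniform indices.
2. Return $\ell_{R_1,\ldots,R_K}(A|_{S_1,\ldots,S_K})$.

---

The analysis, however, meets a new difficulty. The partial matrix $\begin{pmatrix}0&1\\1&*\end{pmatrix}$ has rank-one residual zero, but good fits make the missing entry arbitrarily large. When a fit is very large somewhere, a few observed entries in that region can dominate the error, and a sample will miss them. Sampling theorems for dense optimization [2] assume that each term of the objective is bounded, so they do not apply. We ask whether the residual error can nevertheless be estimated in constant time.

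### 1.1 Our Contributions

The answer depends on the order.

- **Matrices can be sampled (Theorem 3.5).** For $K=2$, Algorithm 1 is correct with a sample size depending only on the rank, accuracy and confidence. The reason is that every instance has an $\epsilon$-optimal fit, of the same rank $R$, whose factors are bounded in terms of $R$ and $\epsilon$ (Theorem 3.4).

- **The constant is at least a tower (Theorem 4.7).** At rank 16, every algorithm for matrices needs a number of queries that is a tower of twos of height $\Omega(1/\epsilon)$.

- **Tensors cannot be sampled (Theorem 4.6).** At Tucker rank $(16,22,4)$, distinguishing residual zero from residual at least an absolute constant takes $\Omega(N^3)$ queries. The residual can be bounded away from zero although every subtensor of side at most $\epsilon_0N$ has residual zero. Estimation to constant additive error is NP-hard.

The lower bounds rest on a feedback loop. Dense constraints force a fit to contain large values. Large values make sparse constraints binding, and these force still larger values. In a matrix, each round of our construction needs its own rows and columns, which allows about $1/\epsilon$ rounds. In a tensor, one set of indices can serve arbitrarily many rounds at no cost in rank.

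## 2 Preliminaries

**Tensors.** Write $[n]=\{1,\ldots,n\}$. The mode-$k$ unfolding of a tensor is the matrix whose rows are indexed by mode $k$ and whose columns are indexed by all other modes. A tensor has Tucker rank at most $(R_1,\ldots,R_K)$ exactly when each mode-$k$ unfolding has rank at most $R_k$. For matrices we write $\ell_R$. We write $\ell_R^M$ for the minimum error over matrices $Y_{xy}=\langle u_x,v_y\rangle$ with $u_x,v_y\in[-M,M]^R$.

A query returns one pair $(X_i,W_i)$. A *partial tensor* has weights in $\{0,1\}$ and has $X_i=0$ at missing entries. *Padding* appends slices of observed zeros. It preserves the unnormalized residual, as one sees by restricting a fit or extending it by zeros. Finally, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Ultraproducts.** Section 3 uses standard facts about ultraproducts [10]. An ultraproduct of matrix factorizations consists of hyperfinite sets $I,J$ and internal maps $u:I\to{}^*\mathbb R^R$ and $v:J\to{}^*\mathbb R^R$.

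Normalized counting induces countably additive Loeb measures on $I$, $J$ and $I\times J$. Every measurable set contains internal subsets of nearly the same measure. We use transfer, and also overspill: an internal property of all positive integers holds for some infinite integer.

A hyperreal is *finite* if its modulus is below some real number. A function is *bounded* if a single real number works for all its values. An internal function that is finite everywhere is bounded. Two hyperreals have the same *magnitude* if both are zero or both of their ratios are finite.

## 3 Correctness of Algorithm 1 for Matrices

Fix an ultraproduct $(u,v)$, and put $Y_{xy}=\langle u_x,v_y\rangle$. Let $P\subseteq I$ be internal. An internal map $u':P\to{}^*\mathbb R^R$ is:

- *discrete* if, for every $w\in{}^*\mathbb R^R$, the function $x\mapsto\langle u'_x,w\rangle$ takes only countably many magnitudes outside a null set;
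- a *replacement* if $\langle u'_x,v_y\rangle-Y_{xy}$ is infinitesimal for almost every $(x,y)\in P\times J$ at which $Y_{xy}$ is finite.

The first lemma makes the rows discrete without affecting the finite entries. All lemmas are proved in the appendices.

**Lemma 3.1.** *For every real $\delta>0$, there is a discrete replacement on an internal set of rows of measure at least $1-\delta$.*

Call an internal matrix *blocked* if the following holds for every real $\delta>0$. After deleting internal sets of rows and of columns, each of measure at most $\delta$, the remaining rows and columns split into finitely many internal cells. On each product of cells, the matrix is either bounded or almost everywhere infinite.

**Lemma 3.2.** *If $u'$ is discrete and $v$ is internal, then the matrix $\langle u'_x,v_y\rangle$ is blocked.*

We also need a sampling bound for ordinary matrices with bounded factors.

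**Lemma 3.3.** *For every matrix instance, $\mathbf E\,|\ell_R^M(A|_{S_1,S_2})-\ell_R^M(A)|=O_{R,M}(s^{-1/2})$.*

**Theorem 3.4.** *For every $R$ and $\epsilon>0$ there is $M$ such that every matrix instance $A$ satisfies $\ell_R^M(A)\le\ell_R(A)+\epsilon$.*

*Proof.* Otherwise there are instances $A_n$ and matrices $Y_n$ of rank at most $R$ with

$$\mathrm{err}_{A_n}(Y_n)+\epsilon<\ell_R^n(A_n)\le1.\tag{1}$$

Take their ultraproduct $(A,Y)$. By Markov's inequality, $Y$ is finite at almost every entry whose weight is not infinitesimal.

Fix a small real $\delta>0$. Lemmas 3.1 and 3.2 give a replacement $Y'$ and a finite block partition. The deleted rows and columns have total measure at most $3\delta$. Almost every retained entry of non-infinitesimal weight lies in a bounded block, and $Y'-Y$ is infinitesimal there.

The rows of a bounded block lie in a bounded max-norm ball of a space of dimension at most $R$. Such a ball is covered by finitely many sets of diameter $\delta/2$. The same holds for the columns. After refining the cells, we may therefore assume that $Y'$ varies by at most $\delta$ on each bounded block.

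Choose a representative of each cell. For each bounded block $(a,b)$, let $c_{ab}$ be the standard part of its representative entry. The finite system

$$|\langle\bar u_a,\bar v_b\rangle-c_{ab}|<\delta\qquad\text{for all bounded blocks }(a,b)$$

has a hyperreal solution. By transfer, it has a real solution.

Give each retained row or column the real vector of its cell, and give each deleted one the zero vector. The resulting matrix $\bar Y$ has bounded factors. It satisfies $|\bar Y-Y|\le3\delta$ at almost every retained entry of non-infinitesimal weight. Since $\bar Y$ is bounded, the other retained entries contribute only infinitesimally to its error. Hence, up to an infinitesimal,

$$\mathrm{err}_A(\bar Y)\le\Big(\sqrt{\mathrm{err}_A(Y)}+3\delta\Big)^2+3\delta.$$

For small $\delta$, transfer contradicts (1). $\square$

**Theorem 3.5.** *For every $R$ and $\epsilon,\delta\in(0,1)$ there is $s$ such that, for every matrix instance $A$, with probability at least $1-\delta$,*

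$$|\ell_R(A|_{S_1,S_2})-\ell_R(A)|\le\epsilon.$$

*Proof.* Apply Theorem 3.4 with $\epsilon/2$ to both $A$ and its sample. The difference is then at most $\epsilon/2+|\ell_R^M(A|_{S_1,S_2})-\ell_R^M(A)|$. Now use Lemma 3.3 and Markov's inequality. $\square$

A grid search over bounded factors approximates the residual of the sample. Thus the running time is also independent of the size of $A$.

## 4 Lower Bounds

### 4.1 Encoding Equations by a Partial Matrix

A *system* is a finite list of equations $ab=c$. Each of $a,b,c$ is a variable or one of the constants $0,1,-1,\frac12,\tau$, where $\tau>0$ is a small parameter.

An *intended assignment* gives each variable a value that may depend on $\tau$ and lies in $[-1,1]$ for small $\tau$. It *satisfies* an equation if $ab-c=o(\tau^2)$ as $\tau\to0$.

A good fit will yield a weaker kind of solution. Put $\omega(z)=\sqrt{1+z^2}$. For $0<t\le1$, a *$t$-solution* gives each variable and constant $z$ a real value $\hat z$. We require $\hat0=0$ and $|\hat\tau|=t$, and the other constants must be within $0.01$ of their true values. Every equation must satisfy

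$$|\hat a\hat b-\hat c|\le10^{-4}\,t\,\omega(\hat a)\omega(\hat b)\omega(\hat c).\tag{2}$$

We now build a partial matrix $A(\mathcal E)$ for a system $\mathcal E$. Each row and column has a *label* in $\mathbb R^{16}$, which describes the intended fit. Coordinates 1–6 form the *register*, with *halves* $\{1,2,3\}$ and $\{4,5,6\}$. Coordinates 7–16 form the *control*. Let $\mathbf e_i$ be the standard basis, and put $\mathbf n_i=\mathbf e_{12+i}$ for $i\in[4]$.

Let $\phi=(1,0,\frac12)$ and $\psi=(1,4,-2)$, so that $\langle\phi,\psi\rangle=0$.

- A *point* is a vector $P\in\mathbb R^3$ with $\langle P,\phi\rangle=1$. It gives a row with label $(P,0,\ldots,0)+\mathbf n_1$.
- A *line* is a vector $L\in\mathbb R^3$ with $\langle\psi,L\rangle=1$. It gives a column with label $(L,0,\ldots,0)+\mathbf n_2$.

We specify points and lines up to scale. Their labels span three-dimensional spaces $\mathcal P$ and $\mathcal L$. To *tie* a row and a column means to observe the value 0 where they cross. Entries not mentioned below are missing.

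**1. Equations.** Include the three coordinate lines, the points $E_1=(1,0,-1)$ and $E_2=(0,1,1)$, and a point $P_z=(1,z,0)$ for each variable or constant $z$. Each equation $ab=c$ has its own points $Q_1=(0,a,1)$ and $Q_2=(1,0,-b)$, and its own three lines:

| Line | Tied to |
|---|---|
| $(a,-1,a)$ | $P_a,\ E_1,\ Q_1$ |
| $(b,-1,1)$ | $P_b,\ E_2,\ Q_2$ |
| $(ab,-1,a)$ | $Q_1,\ Q_2,\ P_c$ |

The tie between the third line and $P_c$ is the *closing entry*. Also tie the line $(1,0,0)$ to $E_2$ and every $Q_1$. Tie $(0,1,0)$ to $E_1$, $P_0$ and every $Q_2$. Tie $(0,0,1)$ to every $P_z$.

**2. Links.** For $\rho\in\{0,\tau\}$, denote the row $P_\rho$ by $u_\rho=\mathbf e_1+\rho\mathbf e_2+\mathbf n_1$. Add the rows

$$f_\rho=\mathbf n_3-\mathbf n_4-\rho\mathbf n_2,\qquad g_\rho=\mathbf n_1+\rho\mathbf n_3$$

and the columns

$$v_\rho=\mathbf e_2+\mathbf n_2+\mathbf n_3+\mathbf n_4-\rho(\mathbf n_1+\mathbf n_4),\qquad h_\rho=\mathbf n_2+\rho\mathbf n_3.$$

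Tie $v_\rho$ to $u_\rho,f_\rho,g_\rho$, and tie $h_\rho$ to $f_\rho$. Observe 1 at $(g_\tau,h_\tau)$ and 0 at the other three crossings of $g$ and $h$.

**3. Walls.** Consider six families: the points, the lines, and the four pairs $f,g,v,h$. For each family, let $\mathcal V$ be the span of its labels. Add a fixed rational basis of $\mathcal V^\perp$ on the opposite side, and tie these *walls* to every member of the family.

Choose each wall to have its register supported in one half and to have a nonzero $\mathbf n_i$-coordinate. This is possible because $\mathcal V^\perp$ contains $\mathbf e_4,\mathbf e_5,\mathbf e_6$ and a nonzero vector in $\mathrm{span}(\mathbf n_1,\ldots,\mathbf n_4)$.

**4. Pins.** For $k\in[6]$, add the row $d_k^+=\mathbf e_k+\mathbf e_{k+6}$ and the column $d_k^-=\mathbf e_k-\mathbf e_{k+6}$. Tie all 36 pairs.

Let $w$ be a row from items 1–3 that does not belong to a variable or an equation. Choose $i$ with $\langle w,\mathbf n_i\rangle\ne0$ at $\tau=0$, and add the six columns

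$$d_k^--\frac{\langle w,d_k^-\rangle}{\langle w,\mathbf n_i\rangle}\,\mathbf n_i .$$

Tie these *pins* to $w$ and to $d_1^+,\ldots,d_6^+$. Do this for every such row, and symmetrically for every such column.

**5. Rulers.** Add rows and columns labeled $\mathbf e_1,\ldots,\mathbf e_{16}$, and tie all 256 pairs. Where a ruler $\mathbf e_i$ with $i\ge7$ crosses a row or column from items 1–4, observe the $i$th coordinate of that label at $\tau=0$.

**6. Calibrators.** Add rows $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$, and columns $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$, for all $i\ne j$. Against every ruler, observe the inner product of the labels. Tie a calibrator row and column whenever their labels are orthogonal.

The rulers, the calibrators and $g_\rho,h_\rho$ are *global*. All other indices are *local*. Local indices have a constant number of *roles*. There is one role for the variable points, five for the points and lines of an equation, and one for each remaining local index.

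The role $r$ determines the control of the label, a half $\mathrm{hf}(r)\in\{1,2\}$ containing its register, and all entries against global indices. All observed local–local entries are 0. The observed values do not depend on an assignment, and they belong to a fixed finite set of rationals. We suppress the constant rescaling that puts them in $[-1,1]$.

**Lemma 4.1.** *There are absolute constants $\alpha>0$ and $C$ with the following properties.*

*(a) Given an intended assignment, multiply the ruler labels by $\tau$ and all other labels by $1/\tau$. As $\tau\to0$, their inner products converge to the observed entries, except possibly at closing entries of unsatisfied equations.*

*(b) Let $Y$ have rank at most 16 and entrywise error at most $\alpha$ on observed global–global entries. Then its ruler block $\Delta$ is invertible, and $H=(\Delta^{-1})_{11}$ satisfies $|H\Delta_{11}|\ge\frac12$.*

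*(c) Suppose also that the errors are at most $\alpha$ on observed global–local entries and at most $\sigma$ on observed local–local entries, where $\sigma\ge1$. If $|H|\ge C\sigma^2$, then $\mathcal E$ has a $t$-solution with $t^2\ge1/(C|H|)$.*

### 4.2 Encoding Many Systems by One Tensor

From now on, each system has a *layout* in $B$ slots. Slot $j$ holds one equation, *hosts* one variable, and has a *position* $\pi(j)\in[B]$. Given $G\subseteq[B]$, equation $j$ *survives* if $j,\pi(j)\in G$ and each of its variables has a host in $G$.

Put $\gamma=10^{-8}$. A system is *$t$-solvable* if, for some $G$ with $|G|\ge(1-\gamma)B$, the surviving equations have a $t$-solution.

The *standard layout* lists each equation three times, hosting $a,b,c$ in turn, and has $\pi(j)=j$. A dummy variable is hosted in place of a constant.

A *letter* of a system is a pair $(r,j)$, where $j$ is a slot and $r$ is a role or one of the symbols $1,2$. If $r$ is a role, the letter *names* an index of $A(\mathcal E)$. Depending on $r$, this is the point of the variable hosted by $j$, a point or line of equation $j$, or the unique index of that role.

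A *tree* is a sequence of systems $\mathcal E_1,\ldots,\mathcal E_L$. Its *paths* are the words consisting of one letter from each system. A *forest* is a finite collection of trees. Let $\Omega$ be the multiset of all their paths, with one common multiplicity within each tree.

The *weight* of a tree is its fraction of $\Omega$. The *resolution* of $\mathcal E_l$ is the reciprocal of the fraction of $\Omega$ that extends a given length-$l$ prefix in its tree.

Let $T_1$ consist of the global rows and the row roles, and define $T_2$ likewise for columns. The partial tensor of the forest is indexed by $(T_1\times\Omega)\times(T_2\times\Omega)\times\Omega$. Its entry $((r,x),(r',y),z)$ is observed in two cases.

- **Dense entries.** At least one of $r,r'$ is global, and their crossing is observed in Section 4.1. We observe that value for all $x,y,z$.

- **Sparse entries.** The paths $x,y,z$ belong to one tree and agree in their first $l-1$ letters. Their next letters are $(r,i)$, $(r',j)$ and $(\mathrm{hf}(r'),k)$, and the first two name a tied pair in $A(\mathcal E_l)$. We observe 0. For a closing entry, we do so only when $k=\pi(j)$.

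The next lemma says that the rank needed does not grow with the number of systems.

**Lemma 4.2.** *Fix an intended assignment for each system of a forest. For every $\delta>0$, some tensor of Tucker rank at most $(16,22,4)$ has error at most $\delta$ at every observed entry, except possibly at closing entries of unsatisfied equations.*

Conversely, a single number $H$ governs all the systems in a good fit.

**Lemma 4.3.** *There is an absolute constant $C$ with the following property. Let $Y$ have Tucker rank at most $(16,22,4)$ and $\mathrm{err}(Y)\le\epsilon\le1/C$ on the tensor of a forest. Then there is $H\ge\epsilon^{-1/2}/C$ such that, in every tree of weight at least $C\sqrt\epsilon$, every system of resolution $D$ satisfies*

$$H\ge CD^3\quad\Longrightarrow\quad\text{the system is $t$-solvable for some $t$ with }t^2\ge\frac1{CH}.$$

*If $Y$ does not depend on its third index, weight at least $C\epsilon$ suffices.*

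### 4.3 The Hard Instances

**Lemma 4.4.** *For each $n$ there is an explicit system $\mathcal A_n$ with $312n^2$ slots and a satisfying intended assignment. If $\mathcal A_n$ is $t$-solvable, then $t^2\le4\cdot2^{-n/2}$.*

In the setting of Lemma 4.3, a copy of $\mathcal A_n$ at resolution $D$ therefore gives

$$H\ge CD^3\quad\Longrightarrow\quad H\ge\frac{2^{n/2}}{4C}.\tag{3}$$

This is the feedback loop. It will end at a *random parity system* with $B=11n$ slots, defined as follows.

The variables are *literals* $z_i,\bar z_i$, for $i\in[n]$. For each $i$, three slots hold

$$z_iz_i=1,\qquad\bar z_i\bar z_i=1,\qquad(-1)z_i=\bar z_i.\tag{4}$$

They host $z_i$, $\bar z_i$ and the dummy, and have $\pi(j)=j$. The other $8n$ slots host the dummy, have independent uniform positions, and hold random equations $ab=c$.

In the *null* model, $a,b,c$ are independent uniform literals. In the *planted* model, we first draw uniform signs $z_i=-\bar z_i\in\{\pm1\}$. We then draw $a$, $b$ and the index of $c$ as before, and choose the literal $c$ that makes the equation true.

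The *index vector* of a random equation is the sum in $\mathbb F_2^n$ of the unit vectors of its three indices.

**Lemma 4.5.** *Let $\kappa=10^{-5}$. With probability $1-o(1)$:*

*(a) the null system is not $t$-solvable for any $t$;*

*(b) in either model, every set of at most $\kappa n$ random equations has linearly independent index vectors.*

**Theorem 4.6.** *Write $\ell=\ell_{16,22,4}$. There is $\epsilon_0>0$ such that the following hold for partial $N\times N\times N$ tensors with at least 99% of their entries observed.*

*(i) Distinguishing $\ell=0$ from $\ell\ge\epsilon_0$ with probability $2/3$ requires $\Omega(N^3)$ queries, even adaptively.*

*(ii) For all large $N$, some such tensor has $\ell\ge\epsilon_0$, while all its restrictions of side at most $\epsilon_0N$ have $\ell=0$.*

*(iii) Distinguishing $\ell\le\epsilon_0/2$ from $\ell\ge\epsilon_0$ is NP-hard.*

*Proof.* Use two trees. The first is $\mathcal A_2,\mathcal A_4,\ldots,\mathcal A_{2^L}$, where $L=\lceil2\log_2\log_2n\rceil$. The second consists of one system $\mathcal E$ with $\Theta(n)$ slots, and has multiplicity one.

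The first tree has $2^{O(L^2)}=o(n)$ distinct paths. Choose its multiplicity so that both trees have weight at least $1/3$. All side lengths are then $\Theta(n)$. For $n$ a small constant multiple of $N$, padding gives side $N$ with 99% of the entries observed. This changes residuals only by a constant factor, so we work before padding.

Suppose the residual is below $\epsilon$. The system $\mathcal A_{2^k}$ has resolution $D_k=2^{O(k^2)}$. Hence there is an absolute $k_0$ such that

$$\frac{2^{2^{k-1}}}{4C}\ge CD_{k+1}^3\qquad(k_0\le k<L).$$

If $\epsilon$ is a sufficiently small absolute constant, Lemma 4.3 applies to both trees and gives $H\ge CD_{k_0}^3$. Iterating (3) gives $H\ge n^{(\log_2n)/2}/(4C)$. Since $\mathcal E$ has resolution $O(n)$, we obtain, for large $n$,

$$\ell<\epsilon\quad\Longrightarrow\quad\mathcal E\text{ is $t$-solvable for some }t.\tag{5}$$

*(i)* Take $\mathcal E$ to be the random parity system. The planted model has residual zero by Lemma 4.2. The null model has residual at least $\epsilon$ with probability $1-o(1)$, by (5) and Lemma 4.5.

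Consider an algorithm making $q$ queries, and reveal all literals $a,b$ to it for free. Each random equation then has one unknown closing cell. A query *finds* the equation if it addresses its third line, its correct position, and either literal with the index of $c$. At that moment we reveal $c$.

In the null model, the pair consisting of the index of $c$ and the position is uniform among those of the $nB$ possibilities not yet excluded. Each of the first $nB/2$ queries aimed at an equation therefore finds it with probability at most $2/(nB)$. At most $2q/(nB)$ equations receive more queries than that. The expected number found is thus at most $4q/(nB)$.

Couple the two models to have the same literals $a,b$, indices of $c$, and positions. When Lemma 4.5(b) holds, the first $\lfloor\kappa n\rfloor$ revealed choices between $z_i$ and $\bar z_i$ are independent fair bits in both models. The transcripts consequently have total variation distance at most

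$$\frac{4q}{\kappa n^2B}+o(1).$$

Success with probability $2/3$ forces $q=\Omega(n^3)$.

*(ii)* Fix a null system satisfying both parts of Lemma 4.5. A restriction of side at most $\kappa n$ contains the closing cells of at most $\kappa n$ random equations. Their index vectors are independent, so some assignment of signs satisfies all of them. Apply Lemma 4.2.

*(iii)* Håstad [13] proved that, for every fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish systems of three-variable parity equations of value at least $1-\delta$ from those of value at most $1/2+\delta$.

Given $n$ such equations, write each as $ab=c$ on literals, and accompany it by the nine equations (4) for its indices. Let $\mathcal E$ be this list in the standard layout.

Suppose $\mathcal E$ is $t$-solvable. Then all but a $30\gamma$ fraction of these groups survive entirely. In each such group, (2) forces the literals to have modulus in $[0.9,1.1]$, opposite literals to have opposite signs, and the signs to satisfy the parity equation. By (5), instances of low value therefore have residual at least $\epsilon$.

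For an instance of high value, apply Lemma 4.2. For each violated equation, set the mode-2 slices of its third lines to zero. This does not increase any rank, and it leaves error $O(\delta)$. Taking $\delta$ small completes the proof. $\square$

The obstruction persists at every order $K>3$. Add modes of rank one along which the instance is constant. Averaging over order-three slices shows that the residual is unchanged.

**Theorem 4.7.** *There is $c>0$ such that, for every small $\epsilon$ and all sufficiently large $N$, distinguishing $\ell_{16}=0$ from $\ell_{16}\ge\epsilon$ for partial $N\times N$ matrices requires $\mathrm{tow}(\lfloor c/\epsilon\rfloor)$ queries.*

*Proof.* We again ignore the constant factor lost in padding. Put $L=\lfloor1/(4C\epsilon)\rfloor$. Let $n_1$ be a large constant, and let $n_{k+1}=\lfloor2^{n_k/100}\rfloor$.

Use $L$ trees of one system each: $\mathcal A_{n_1},\ldots,\mathcal A_{n_{L-1}}$, and a random parity system with $n=n_L$. For large $N$, choose multiplicities that give tree $k$ weight at least $(2^{-k}+1/L)/4\ge C\epsilon$. Its resolution is then $O(2^kn_k^2)=O(n_k^3)$.

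Form a matrix by dropping the third mode, observing an entry if it is observed for some third index. In the planted model its residual is zero by Lemma 4.1(a). Indeed, a local index $(r,x)$ whose single letter has role $r$ takes the label named by that letter. Every other local index takes just the control of its role, and global indices take their own labels.

Now consider the null model. A matrix fit of error below $\epsilon$, repeated along the third mode, is a tensor fit of error below $\epsilon$. Lemma 4.3 gives $H\ge CD_1^3$ for small $\epsilon$, where $D_k$ is the resolution of system $k$. Since $2^{n_k/2}\ge n_{k+1}^{50}$, implication (3) propagates this bound through all $L$ systems. The parity system would then be $t$-solvable, which Lemma 4.5(a) excludes with high probability.

Once the literals $a,b$ are revealed, each query concerns at most one random equation. The coupling in the preceding proof shows that more than $\kappa n_L$ queries are needed. This number is a tower of height $\Omega(L)$. $\square$

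## 5 Related Work

The closest work is [15], which treats fully observed tensors. Dense constraint satisfaction problems admit approximation schemes [3] and constant-size sampling [2]. For dense graph properties, Carenini and Seth [7] convert testers into distance estimators with polynomial loss. In these combinatorial problems, each entry has bounded influence on the objective. Theorem 4.6 shows that bounded data, constant rank and density together do not replace that assumption.

Gillis and Glineur [9] showed that rank-one approximation with missing data is NP-hard at high accuracy and need not attain its infimum. Hardt et al. [12] proved conditional hardness of constant-rank matrix completion. By Theorem 3.5, such hardness cannot extend to estimating the residual of a matrix at fixed rank and fixed normalized accuracy.

Existing algorithms make other concessions. Razenshteyn, Song and Woodruff [19] use structured weights. Musco, Musco and Woodruff [18] increase the rank according to the communication complexity of the mask, for both matrices and tensors. Bhaskara, Ruwanpathirana and Wijewardena [4] allow general weights, but increase the rank and assume a norm bound on the optimal fit. Theorem 3.4 keeps the rank and assumes nothing about the mask or the fit.

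Several of our tools are classical. The use of Loeb measure for dense structures follows Elek and Szegedy [8]. Multiplication by incidences is von Staudt's construction, which underlies Mnëv's universality theorem [17] and the coordinate-size lower bounds of Goodman, Pollack and Sturmfels [11]. Lemma 4.4 adapts the self-correction argument of Blum, Luby and Rubinfeld [5]. The use of locally independent parity equations for query lower bounds is due to Bogdanov, Obata and Trevisan [6].

## 6 Discussion

Our results concern worst-case patterns of missing entries. They do not show that sampling fails for random masks or for regularized fits. They do show that a constant-time guarantee for incomplete tensors needs an additional assumption, and that a practical guarantee for matrices needs one as well.

The proof of Theorem 3.4 uses compactness and gives no explicit bound, so we do not know whether a tower suffices for matrices. We have not optimized the ranks or the constant $\epsilon_0$.

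---

# Supplementary Material

## A Proof of Lemma 3.1

We use the following packing theorem [14]. A family of subsets of a finite set $J$, of VC dimension at most $d$, splits into $O_{d,k}(1)$ classes within which all symmetric differences have size at most $|J|/k$.

We claim that every internal set of positive measure contains an internal subset of positive measure carrying a discrete replacement. Among all such subsets $P$ and all replacements $u'$ on them, choose a pair minimizing the dimension of $\mathrm{span}\{u'_x:x\in P\}$ over ${}^*\mathbb R$.

Suppose that $f(x)=\langle u'_x,w\rangle$ violates discreteness. Only countably many magnitudes have preimages of positive measure, and these preimages do not cover almost all of $P$. So there is an internal $P'\subseteq P$ of positive measure on which $f\ne0$ and every magnitude has a null preimage.

Put $F_k(x)=\{y:|\langle u'_x,v_y\rangle|\le k\}$. Let $G_k$ be the set of $x\in P'$ for which some $x'\in P'$ satisfies

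$$|f(x')|\ge k^2|f(x)|,\qquad |F_k(x)\setminus F_k(x')|\le|J|/k.$$

The sets $F_k(x)$ are traces of intersections of two halfspaces, so their VC dimension is bounded in terms of $R$. For standard $k$, the packing theorem and transfer split $P'$ into finitely many internal classes.

In each class, choose $x'$ maximizing $|f|$. A member of that class outside $G_k$ has $f(x)$ of the same magnitude as $f(x')$. Hence $P'\setminus G_k$ is null. By overspill, $|G_k|\ge|P'|/2$ for some infinite $k$.

For this $k$ and each $x\in G_k$, take the first witness $x'$ and set

$$u''_x=u'_x-\frac{f(x)}{f(x')}\,u'_{x'}.$$

A finite entry in row $x$ has its column in $F_k(x)$. Outside a set of columns of density $1/k$, it therefore changes by at most $k/k^2$. Thus $u''$ is a replacement.

The span of $u''$ is contained both in the span of $u'$ and in $w^\perp$. This contradicts minimality and proves the claim.

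Take a maximal disjoint family of internal sets of positive measure that carry discrete replacements. It is countable, and by the claim it covers almost all rows. Finitely many members cover measure at least $1-\delta$. Combine their replacements. $\square$

## B Proof of Lemma 3.2

Two observations follow from the definition. First, adding a bounded matrix preserves being blocked. Second, it suffices, after arbitrarily small deletions, to split a matrix into finitely many blocked submatrices. One then takes a common refinement of their partitions.

We induct on $R$, the case $R=0$ being trivial. By discreteness and the second observation, we may assume that the last coordinate $u'_{x,R}$ has one magnitude on the whole row set $P$. If this coordinate is zero, induction applies.

Otherwise, call an internal column set $Q$ *pivoted* if some row $x_0\in P$ is bounded on $Q$. On $P\times Q$, write

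$$\langle u'_x,v_y\rangle=\langle u'_x-\lambda_xu'_{x_0},v_y\rangle+\lambda_x\langle u'_{x_0},v_y\rangle,\qquad\lambda_x=\frac{u'_{x,R}}{u'_{x_0,R}}.$$

The second term is bounded. The row vectors in the first term are linear images of the $u'_x$, so they are discrete, and their last coordinate vanishes. By induction, the matrix is blocked on $P\times Q$.

Take a maximal disjoint family of pivoted sets of positive measure. It is countable. Let $Q_\infty$ be the set of uncovered columns. By maximality, every row is almost everywhere infinite on $Q_\infty$.

For an internal $Q'\subseteq Q_\infty$ and a real $k$, the entries of modulus at most $k$ therefore have infinitesimal density in each row of $P\times Q'$. The largest of these densities is attained, so these entries form a null set. Hence the matrix is almost everywhere infinite on $P\times Q'$.

Finitely many pivoted sets and one such $Q'$ cover all columns up to an arbitrarily small measure. The second observation completes the proof. $\square$

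## C Proof of Lemma 3.3

First sample only the rows. We have $\ell_R^M(A)=\min_V\mathbf E_x\varphi_x(V)$, where $V=(v_y)$ ranges over bounded factors and

$$\varphi_x(V)=\min_{u\in[-M,M]^R}\mathbf E_y\,W_{xy}(X_{xy}-\langle u,v_y\rangle)^2.$$

This is an $O_{R,M}(1)$-Lipschitz function of the $R+R^2$ quantities

$$\mathbf E_yW_{xy}X_{xy}v_{yr},\qquad\mathbf E_yW_{xy}v_{yr}v_{yr'}.$$

Each quantity is an inner product in $L^2$ of a vector of norm at most 1, depending only on $x$, with a vector of norm $O_M(1)$, depending only on $V$.

The vector-contraction inequality [16] states that, for $\Lambda$-Lipschitz functions $h_i$ and independent uniform signs,

$$\mathbf E\sup_F\sum_i\varepsilon_ih_i(F(x_i))\le\sqrt2\,\Lambda\,\mathbf E\sup_F\sum_{i,k}\varepsilon_{ik}F_k(x_i).$$

In our case, Cauchy–Schwarz bounds the right side by $O_{R,M}(\sqrt s)$. By symmetrization, the expected supremum over $V$ of the deviation of the sample mean of $\varphi_x(V)$ is $O_{R,M}(s^{-1/2})$. Apply the same argument to the columns of the sampled matrix. $\square$

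## D Proof of Lemma 4.1

For (a), the normalizing factors of the displayed points and lines have modulus at least $1/2$. Direct calculation shows that tied non-rulers have orthogonal labels, except at closing entries, where the inner product is $O(|ab-c|)$. Also, $\langle g_\tau,h_\tau\rangle=\tau^2$. Entries involving one ruler converge by definition, and entries involving two are $O(\tau^2)$.

In the rest of the proof, implied constants are absolute and do not depend on the sufficiently small constant $\alpha$.

**Step 1: calibration.** Factor $Y$ through $\mathbb R^{16}$. The rulers meet the calibrators $\mathbf e_i$ in matrices $I+O(\alpha)$. Hence the ruler rows and the ruler columns are both bases, and $\Delta$ is invertible. With $J=\Delta^{-1}$, every entry satisfies

$$Y(x,y)=Y(x,\text{rulers})\,J\,Y(\text{rulers},y).$$

Since $\|\Delta\|\le16\alpha$, we have $\|J\|\ge1$. Orthogonal calibrators $p,q$ therefore satisfy $p^{\mathsf T}Jq=O(\alpha\|J\|)$.

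Taking $(p,q)=(\mathbf e_i,\mathbf e_j)$ bounds the off-diagonal entries of $J$. Taking $(\mathbf e_i+\mathbf e_j,\mathbf e_i-\mathbf e_j)$ then bounds the differences of diagonal entries. Thus $J=H(I+O(\alpha))$ and $H\Delta=I+O(\alpha)$, which proves (b).

**Step 2: locating the vectors.** Multiply the ruler rows by $H$, and divide the non-ruler columns by $H$. Call the result $Z$. Put $\eta=\sigma/|H|$, which is at most $\alpha$ for large $C$. In $Z$:

- the ruler block is $I+O(\alpha)$;
- entries between a ruler and a non-ruler are unchanged;
- ties between non-rulers have modulus at most $\eta$.

The ten control rulers together with the $d_k^+$ have labels forming a basis, and likewise with the $d_k^-$. Their block in $Z$ is within $O(\alpha)$ of the invertible matrix of inner products of their labels. We may therefore factor $Z$ so that these sixteen rows equal their labels. Write $\tilde w$ for the vector of an index $w$ in this factorization.

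Call a vector *located* if it is within $O(\alpha)$ of its label at $\tau=0$. A vector is located whenever its products with a located basis are correct up to $O(\alpha)$.

This first locates the control ruler columns, the $d_k^-$ and all pin columns. It next locates all pin rows. Finally, it locates every pinned index, because its six pins and the ten control rulers form a basis. In particular, all walls, links, constant points and coordinate lines are located, as are $E_1,E_2$.

**Step 3: the links.** For $w\in\{u,v,f,g,h\}$, put $d(w)=\min_\lambda\|\tilde w_\tau-\lambda\tilde w_0\|$. The minimizing $\lambda$ is $1+O(\alpha)$. We claim that

$$d(w')=O(d(w)+\eta)\quad\text{for }(w,w')=(u,v),(v,f),(v,g),(f,h).\tag{6}$$

In each case the labels have the form $w'_\rho=w'_0+\rho\dot w'$ with $\langle w_0,\dot w'\rangle=\pm1$. Thus $w_0$ and the fourteen walls of $w'$ are linearly independent. Their actual vectors have least singular value bounded below.

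By the ties, both $\tilde w'_0$ and $\tilde w'_\tau$ have products $O(d(w)+\eta)$ with these fifteen vectors. Both therefore lie within $O(d(w)+\eta)$ of the same one-dimensional subspace. Their norms are $\Theta(1)$, so (6) follows.

The four crossings of $g$ and $h$ are global. For the minimizing coefficients $\lambda,\mu$, they give

$$\langle\tilde g_\tau-\lambda\tilde g_0,\ \tilde h_\tau-\mu\tilde h_0\rangle=\frac{1+O(\alpha)}H.$$

Together with (6), this yields

$$|H|^{-1/2}=O(d(u)+\eta).\tag{7}$$

**Step 4: passing to the plane.** Let $\tilde{\mathcal P}$ and $\tilde{\mathcal L}$ be the orthogonal complements of the actual walls of the points and lines. They are $O(\alpha)$-close to $\mathcal P$ and $\mathcal L$.

Every point vector is within $O(\eta)$ of $\tilde{\mathcal P}$. Its norm is at least $1/2$, by its entry against the ruler $\mathbf n_1$. The same holds for lines, using $\tilde{\mathcal L}$ and $\mathbf n_2$. Project all these vectors onto their respective spaces.

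Identify $\tilde{\mathcal P}$ with $\mathbb R^3$ through its first three coordinates. Identify each vector of $\tilde{\mathcal L}$ with the functional it induces. Both maps, and their inverses, have bounded norm. After normalization, points and lines are unit vectors in $\mathbb R^3$, and tied pairs have inner product $O(\eta)$. No upper bound on their original norms is needed.

A change of basis $I+O(\alpha)$ makes the three coordinate lines exact. Move each point by $O(\eta)$ onto the coordinate lines to which it is tied. A diagonal change of basis $I+O(\alpha)$ then makes $E_1,E_2$ exact up to scale.

Write the normalized point $P_z$ as $(z_0,z_1,0)$. Perturb it by $O(\eta)$, if necessary, so that $z_0\ne0$, and put $\hat z=z_1/z_0$. Then $\hat0=0$, the constants $1,-1,\frac12$ are correct up to $O(\alpha)$, and $t=|\hat\tau|=O(\alpha)$.

Moreover, $d(u)=O(t+\eta)$ and $\eta\le(C|H|)^{-1/2}$. For large $C$, (7) gives

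$$t=\Omega(|H|^{-1/2}),\qquad\eta=O(t/\sqrt C).\tag{8}$$

**Step 5: the equations.** Three unit vectors tied to one unit line have determinant $O(\eta)$. The first two lines of an equation $ab=c$ therefore give

$$Q_1=\pm(0,a_1,a_0)+O(\eta),\qquad Q_2=\pm(b_0,0,-b_1)+O(\eta).$$

The third gives $a_1b_1c_0-a_0b_0c_1=O(\eta)$. Dividing by $|a_0b_0c_0|$, we obtain

$$|\hat a\hat b-\hat c|=O(\eta)\,\omega(\hat a)\omega(\hat b)\omega(\hat c).$$

By (8), this implies (2) for large $C$ and proves (c). $\square$

## E Proof of Lemma 4.2

Let $M_1=\{\text{points}\}\times\mathbb R$, $M_2=\{\text{lines}\}\times\mathbb R$ and $M_3=\mathbb R^2$. Define

$$\Phi\big((P,\xi),(L,\zeta),(\xi',\zeta')\big)=\langle P,L\rangle\,(\xi-\xi')\,(\zeta-\zeta').$$

Each mode is absent from one of the three factors. This is where the construction needs order three.

**Lemma E.1.** *For every $k\in[3]$ and $m\in M_k$, there are maps $G_i^\theta:M_i\to M_i$, for $i\in[3]$ and $\theta>0$, that jointly preserve $\Phi$ and satisfy $G_k^\theta\to m$ pointwise as $\theta\to0$.*

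*Proof.* A point is linearly independent of $\psi$, and a line is linearly independent of $\phi$. So any prescribed point or line belongs to a pair $(P^*,L^*)$ with $\langle P^*,L^*\rangle=0$.

There are then dual bases of the form $(P^*,p,\psi)$ and $(\phi,q,L^*)$. In these bases, apply $\mathrm{diag}(1,\theta,\theta^2)$ to points and $\mathrm{diag}(\theta^2,\theta,1)$ to lines. These maps preserve the normalizations and multiply $\langle P,L\rangle$ by $\theta^2$. As $\theta\to0$, they send every point to $P^*$ and every line to $L^*$.

Likewise, applying $x\mapsto x^*+\theta x$ to both arguments of a difference multiplies the difference by $\theta$. In the limit, it sends both arguments to any prescribed $x^*$.

Contract in this way the two factors involving mode $k$. Use the transformation of the remaining factor, with a large parameter, to restore the value of $\Phi$. That transformation does not act on mode $k$. $\square$

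**Lemma E.2.** *Give each letter $c$ of a tree a mode $k(c)\in[3]$ and a target $m(c)\in M_{k(c)}$. For every $\delta>0$ there are maps $F_i$ from paths to $M_i$ with the following property. If $x,y,z$ share a prefix, and their next letters $c_1,c_2,c_3$ have modes $1,2,3$, then*

$$\big|\Phi(F_1(x),F_2(y),F_3(z))-\Phi(m(c_1),m(c_2),m(c_3))\big|<\delta.$$

*Proof.* Induct on the length of the paths, starting with arbitrary values for the empty path. Let $F_i'$ work for the tree with its first system removed. For each first letter $c$, take the maps $G^\theta_{c,i}$ of Lemma E.1 for the target $m(c)$. Set

$$F_i(cx)=G^\theta_{c,i}(F_i'(x)).$$

Requirements with a nonempty common prefix are inherited, because the maps preserve $\Phi$. The finitely many requirements with an empty prefix hold for small $\theta$, by continuity. $\square$

*Proof of Lemma 4.2.* Choose $\tau$ small enough for Lemma 4.1(a) to give the desired accuracy in all systems.

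A local row of role $r$ has a register vector $p\in\mathbb R^3$ in the half $\mathrm{hf}(r)$. The number $\lambda_r=\langle p,\phi\rangle$ depends only on $r$. If it is zero, perturb the register of this role arbitrarily slightly to make it nonzero. Thus $p=\lambda_rP$ for a point $P$. Similarly, write the register of a local column of role $r'$ as $\mu_{r'}L$.

Assign targets as follows.

| Letter | Mode | Target |
|---|---|---|
| names a row in half 1 | 1 | $(P,1)$ |
| names a row in half 2 | 1 | $(P,0)$ |
| names a column | 2 | $(L,0)$ |
| $(1,k)$ | 3 | $(0,-1)$ |
| $(2,k)$ | 3 | $(1,1)$ |

On the targets of a sparse entry, $\Phi$ equals $\langle P,L\rangle$ if the two halves agree, and equals 0 otherwise. So $\lambda_r\mu_{r'}\Phi$ is the inner product of the registers.

Apply Lemma E.2 to each tree. Write $F_1(x)=(P_x,\xi_x)$, $F_2(y)=(L_y,\zeta_y)$ and $F_3(z)=(\xi'_z,\zeta'_z)$. In the mode-1 unfolding, give a local row $(r,x)$ and a local column $((r',y),z)$ the controls of their roles and the registers

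$$\lambda_rP_x\otimes(\xi_x,1),\qquad\mu_{r'}(\zeta_y-\zeta'_z)\,L_y\otimes(1,-\xi'_z).$$

Give global indices their labels. Scale all vectors as in Lemma 4.1(a), and take inner products.

Sparse entries now match the values in Lemma 4.1(a) as closely as we wish. Dense entries match them exactly, because a global index that is observed against a local index has zero register.

It remains to check the ranks. The mode-1 rank is at most 16. In mode 2, the tensor is linear in sixteen functions of $r'$ and the six coordinates of $\mu_{r'}L_y\otimes(\zeta_y,1)$, where $\mu_{r'}=0$ for global $r'$. So that rank is at most 22. In mode 3, it is linear in $1,\xi'_z,\zeta'_z,\xi'_z\zeta'_z$, so that rank is at most 4. $\square$

## F Proof of Lemma 4.3

We extract matrices for Lemma 4.1 from the mode-1 unfolding. The constant $\alpha$ is now fixed.

**Global representatives.** Choose independently a uniform path for each global row and a uniform pair of paths for each global column. There are constantly many dense blocks, each of constant density. By averaging, we can fix a choice for which all of the following are $O(\epsilon)$:

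- the squared errors of the observed global–global entries;
- the mean squared error over $x$, for each observed crossing of a row role with a global column;
- the mean squared error over $(y,z)$, for each observed crossing of a global row with a column role.

Lemma 4.1(b) applies for small $\epsilon$. Let $H$ be the modulus of the number it provides. Since $|\Delta_{11}|=O(\sqrt\epsilon)$, we have $H=\Omega(\epsilon^{-1/2})$. The same representatives, and hence the same $H$, will serve every system.

**Good paths.** Declare a path bad if an error of the second kind exceeds $\alpha$ at that path. This affects an $O(\epsilon)$ fraction of $\Omega$.

An error matrix of the third kind is a submatrix of a slice of $Y$, minus a constant. It has rank at most 5. Its singular value decomposition has the form

$$\sum_{i\le5}s_ia_i(y)b_i(z),\qquad0\le s_i=O(\sqrt\epsilon),\quad\mathbf Ea_i^2=\mathbf Eb_i^2=1.$$

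Also declare a path $x$ bad if $\sum_is_ia_i(x)^2>\alpha$ or $\sum_is_ib_i(x)^2>\alpha$. By Cauchy–Schwarz, the error is at most $\alpha$ at *every* pair of good paths.

The total fraction $\beta$ of bad paths is $O(\sqrt\epsilon)$. If $Y$ does not depend on $z$, we can treat columns like rows and obtain $\beta=O(\epsilon)$.

**Local representatives.** Consider a system $\mathcal E_l$ of resolution $D$ in a tree of weight $w$. Fix a prefix of length $l-1$ whose extensions have bad fraction at most $\beta/w$.

Put a slot in $G$ if, for each of its letters, at least half of the paths extending the prefix by that letter are good. Each slot has constantly many letters. The fraction of slots outside $G$ is therefore $O(\beta/w)$, which is at most $\gamma$ for large $C$.

For each letter of each slot in $G$, choose independently a uniform good extension. The blocks of sparse entries under this prefix are disjoint, and each has density $\Omega(D^{-3})$. In each block concerned, the chosen entry is uniform on at least one eighth of the block. The expected sum of squared errors of all chosen sparse entries is thus $O(\epsilon D^3)$. Fix a choice for which each error is at most $\sigma$, where $1\le\sigma^2=O(D^3)$.

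Let $\mathcal E'$ consist of the surviving equations. Every local index of $A(\mathcal E')$ is named by a letter in $G$. Represent each row by the corresponding chosen path. Represent a column named by $(r',j)$ by its chosen path, together with the chosen path of $(\mathrm{hf}(r'),k)$. Here $k=\pi(j)$ for the third line of an equation, and $k=j$ otherwise.

With the global representatives, this gives a matrix of rank at most 16. Its errors on $A(\mathcal E')$ satisfy the hypotheses of Lemma 4.1(c). The conclusion follows when $H\ge CD^3$ and $C$ is large enough. $\square$

## G Proof of Lemma 4.4

Use variables $y_1,\ldots,y_{4n}$. Each such variable $y$ has four auxiliary variables $p,p',q,q'$ and six *range equations*:

$$yp=\tau,\quad pp=p',\quad pp'=0,\qquad y\tau=q,\quad qq=q',\quad qq'=0.$$

For $(i,j)\in[2n]^2$, the *test* $(i,j)$ consists of

$$y_iy_j=y_{i+j},\qquad\tfrac12\,y_i=y_{i+1},$$

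and the range equations for $y_i,y_j,y_{i+j},y_{i+1}$. Each test has 26 equations. The standard layout of all tests has $312n^2$ slots and defines $\mathcal A_n$.

The assignment $y_i=2^{-i}$, $p=\tau/y$, $q=\tau y$, $p'=p^2$, $q'=q^2$ satisfies every equation up to $O_n(\tau^3)$.

Now take a $t$-solution of the surviving equations, and omit the hats. A test *passes* if all of its slots lie in $G$. At most $312\gamma n^2\le n^2/100$ tests fail.

**Range.** In a passing test, $|p|<1$. Suppose instead that $|p|\ge1$. If $|p'|\le1/2$, then $|p^2-p'|\ge p^2/2$, contradicting (2). If $|p'|>1/2$, then $\omega(p)\omega(p')\le\sqrt{10}\,|pp'|$, so $pp'=0$ contradicts (2). Likewise, $|q|<1$.

The remaining range equations give

$$|yp-\tau|,\ |y\tau-q|\le2\cdot10^{-4}\,t\,(1+|y|).$$

Hence $t/2\le|y|\le2/t$.

**Logarithms.** If $|a|,|b|,|c|\in[t/3,3/t]$, then each product of a subset of these three numbers is at most $(3/t)\max(|ab|,|c|)$. So (2) gives $|ab-c|\le10^{-3}\max(|ab|,|c|)$.

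Put $F(i)=\log_2|y_i|$. In each passing test we obtain

$$|F(i)+F(j)-F(i+j)|\le0.01,\qquad F(i+1)\le F(i)-0.95.$$

**Self-correction.** Fix $h\in\{0,\ldots,n\}$. The tests $(i+h,j)$ and $(i,j+h)$ both pass for at least 98% of the pairs $(i,j)\in[n]^2$. Choose $j_h$ for which they both pass for at least 98% of the $i$. Put $d_h=F(j_h+h)-F(j_h)$. For those $i$,

$$|F(i+h)-F(i)-d_h|\le0.02.$$

For $h<n$, some $i$ works for both $h$ and $h+1$. Its test $(i+h,j_h)$ then gives $d_{h+1}\le d_h-0.9$. Since $d_0=0$,

$$0.9n\le|d_n|\le2\log_2(2/t).$$

Thus $t^2\le4\cdot2^{-0.9n}$. $\square$

## H Proof of Lemma 4.5

*(a)* A fixed assignment of signs violates each null equation independently with probability $1/2$. By Hoeffding's inequality, it violates fewer than $2n$ of the $8n$ equations with probability at most $e^{-n}$. With probability $1-o(1)$, every assignment therefore violates at least $2n$ equations.

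Fix a set $G$ omitting at most $\gamma B$ slots. Call a random equation *hit* if its position is outside $G$, or if one of its indices has a slot of (4) outside $G$. These events are independent, and each has probability at most $\gamma+3\gamma B/n=34\gamma$.

The probability that some such $G$ hits at least $n$ equations is at most

$$2^{11n}\,2^{8n}\,(34\gamma)^n=o(1).$$

Outside these two exceptional events, suppose the system is $t$-solvable with a set $G$. If all three slots of index $i$ lie in $G$, then (2) and (4) force $\hat z_i$ and $\hat{\bar z}_i$ to have moduli in $[0.9,1.1]$ and opposite signs. Use these signs, and choose the others arbitrarily.

By (2), this assignment satisfies every random equation that lies in $G$ and is not hit. It violates fewer than $n+\gamma B<2n$ equations, a contradiction.

*(b)* If $k$ index vectors sum to zero, their $3k$ indices can be matched into equal pairs. This has probability at most $(3k/n)^{3k/2}$. The probability of a dependence of size at most $\kappa n$ is therefore at most

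$$\sum_{1\le k\le\kappa n}\Big(\frac{8en}{k}\Big)^k\Big(\frac{3k}{n}\Big)^{3k/2}\le\sum_{1\le k\le\kappa n}\big(114\sqrt{k/n}\big)^k.$$

Each term tends to zero and is at most $2^{-k}$, so the sum is $o(1)$. $\square$
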